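# Axioms of Value that Determine a Hierarchical Quasi-Clustering Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines exactly when prescribed outputs on networks of bounded size, together with the axiom of transformation, single out one hierarchical quasi-clustering method. We give a closed formula for the largest disagreement between two admissible methods. It vanishes precisely when the prescription forces the output on two-node networks to be the minimum of a function of each of the two dissimilarities. The uniqueness theorems for directed single linkage and for unilateral clustering are two instances. Any other consistent prescription admits $2^{2^{\aleph_0}}$ methods. If it involves networks of at most $k$ nodes, two of these methods already differ on a network of at most $k(k+1)$ nodes. We also characterize all families of test networks, of any size, that force directed single linkage.

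## 1 Introduction

A hierarchical quasi-clustering method takes a network of asymmetric dissimilarities and returns, for each ordered pair of nodes, the resolution at which the first starts to influence the second. Carlsson, Mémoli, Ribeiro and Segarra (2014) introduced these methods and studied them through two axioms. The axiom of value fixes the output on two-node networks, and the axiom of transformation makes the output monotone under maps that reduce dissimilarities. Their main result is that directed single linkage (DSL) is the only method obeying both. It extends a characterization of single linkage on metric spaces (Carlsson & Mémoli, 2010) and has a counterpart for unweighted digraphs (Mémoli & Pinto, 2020).

Uniqueness depends on the values prescribed. Suppose two nodes have dissimilarities $\alpha$ and $\beta$. Prescribing the output $\alpha$ forces DSL, and prescribing $\min(\alpha,\beta)$ forces unilateral clustering. Prescribing $\max(\alpha,\beta)$ leaves infinitely many methods (Carlsson et al., 2018). Later work describes methods through generating motifs (Mémoli & Pinto, 2020; Carlsson et al., 2021) or, for symmetric data, as projections (Culbertson et al., 2018). To our knowledge, no criterion says which prescriptions give uniqueness. Nor was it known whether uniqueness can be restored by also prescribing outputs on networks of three, four, or $k$ nodes.

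This paper answers both questions. We let an axiom of value prescribe arbitrary outputs on an arbitrary family of test networks, and we characterize when an admissible method exists (Section 3.1). For test networks of bounded size we compute the largest disagreement between admissible methods (Section 3.2) and obtain a necessary and sufficient condition for uniqueness (Section 3.3). One consequence is that knowing a method on all networks of at most $k$ nodes leaves exactly the same worst-case uncertainty as knowing it on two-node networks.

We then return to DSL. We find every test family that forces it, and we show that it is singled out even when its axiom of value is not specified in advance (Section 3.4). Stability and scale invariance do not restore uniqueness where it fails (Section 3.5). Examples are given in Section 4, and proofs are collected in the supplementary material.

## 2 Preliminaries

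A *network* $N_X=(X,A_X)$ consists of a finite nonempty set $X$ and a function $A_X:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal. Subsets of $X$ are networks with the restricted dissimilarities. We write $\Delta(\alpha,\beta)$ for the network on $\{p,q\}$ with dissimilarity $\alpha>0$ from $p$ to $q$ and $\beta>0$ from $q$ to $p$. A map $\phi:X\to Y$ is *reducing*, written $\phi:N_X\to N_Y$, if $A_Y(\phi(x),\phi(x'))\le A_X(x,x')$ for all $x,x'$.

A *quasi-ultrametric* is a dissimilarity function $u$ obeying the strong triangle inequality $u(x,x')\le\max(u(x,x''),u(x'',x'))$. Quasi-ultrametrics are equivalent to quasi-dendrograms (Carlsson et al., 2014, Theorem 1). We therefore define a *method* $\mathcal H$ as an assignment of a quasi-ultrametric $u_X$ on $X$ to every network $N_X$. The two axioms of that paper are as follows.

*(Ã1) Directed Axiom of Value.* The method leaves every $\Delta(\alpha,\beta)$ unchanged.

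*(Ã2) Directed Axiom of Transformation.* For every $\phi:N_X\to N_Y$ and all $x,x'\in X$,
$$u_Y(\phi(x),\phi(x'))\le u_X(x,x').\tag{1}$$

A method obeying (Ã2) respects isomorphisms. Hence there are at most $2^{\mathfrak c}$ such methods, where $\mathfrak c=2^{\aleph_0}$.

Given $B:X\times X\to[0,\infty]$ with zero diagonal, its *minimum chain cost* is
$$B^*(x,x')=\min_{[x=x_0,\dots,x_l=x']}\ \max_i B(x_i,x_{i+1}).$$
This is the largest function below $B$ that obeys the strong triangle inequality. If a family of functions $B_X$ obeys (1), so does the family $B_X^*$, because chains map to chains. DSL outputs $A_X^*$. Unilateral, reciprocal and nonreciprocal clustering output $\min(A_X,A_X^T)^*$, $\max(A_X,A_X^T)^*$ and $\max(A_X^*,(A_X^*)^T)$, respectively.

A *cut* is a nonempty proper subset $S\subset X$. It *separates* $x$ from $x'$ if $x\in S$ and $x'\notin S$. Write $B(S,S')$ for the minimum of $B$ on $S\times S'$. The *profile* of $S$ is
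$$\partial S=\big(A_X(S,S^c),\,A_X(S^c,S)\big),$$
and profiles are compared coordinatewise. For $x\ne x'$, bottleneck duality (Edmonds & Fulkerson, 1970) gives
$$B^*(x,x')=\max_{S:\ x\in S,\ x'\notin S}B(S,S^c).\tag{2}$$
Indeed, every chain from $x$ to $x'$ leaves each such $S$. When the left side is positive, the cut $\{z:B^*(x,z)<B^*(x,x')\}$ attains equality.

The *rule* of a method obeying (Ã2) is the function $g(\alpha,\beta)$ giving its output from $p$ to $q$ on $\Delta(\alpha,\beta)$. By (1), $g$ is non-decreasing in each variable. If $S$ separates $x$ from $x'$, then
$$g(\partial S)\le u_X(x,x')\le g\big(A_X(x,x'),A_X(x',x)\big).\tag{3}$$
The first bound follows by collapsing $S$ to $p$ and $S^c$ to $q$, and the second by including $\{x,x'\}$ in $X$. These are the two maps used by Carlsson et al. (2014).

## 3 General axioms of value

Axiom (Ã1) makes two choices: the networks to be tested and the outputs required on them. We leave both free.

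**Definition 1.** An *axiom of value* $\mathcal V=(\mathcal T,v)$ consists of a family $\mathcal T$ of networks and a quasi-ultrametric $v_X$ on $X$ for each $N_X\in\mathcal T$. It has *order* $k\ge2$ if every member of $\mathcal T$ has at most $k$ nodes. A method is *$\mathcal V$-admissible* if it obeys (Ã2) and outputs $v_X$ on every $N_X\in\mathcal T$. The axiom is *consistent* if such a method exists, and it *determines* that method if there is no other.

### 3.1 Existence of admissible methods

Whatever the size of its test networks, an axiom of value constrains the rule through (3). The resulting bounds are
$$g^-(\alpha,\beta)=\sup\{v_X(x,x'):N_X\in\mathcal T,\ A_X(x,x')\le\alpha,\ A_X(x',x)\le\beta\},$$
$$g^+(\alpha,\beta)=\inf\{v_X(x,x'):N_X\in\mathcal T,\ x\in S,\ x'\notin S,\ \partial S\ge(\alpha,\beta)\},$$
with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. Both are non-decreasing in each variable.

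**Proposition 1.** *An axiom of value is consistent if and only if $v$ obeys (1) for all reducing maps between members of $\mathcal T$, and $g^-<\infty$ and $g^+>0$ everywhere. In that case every admissible rule satisfies $g^-\le g\le g^+$. Moreover, for each $r>0$ some admissible method has rule $\max(g^-,\min(g^+,r))$.*

### 3.2 The ambiguity of an axiom of value

We measure how far an axiom is from determining a method by the following quantity.

**Definition 2.** The *ambiguity* $\operatorname{amb}(\mathcal V)\in[0,\infty]$ of a consistent axiom is the supremum of $|u_X(x,x')-u'_X(x,x')|$ over all pairs of $\mathcal V$-admissible methods, all networks $N_X$ and all $x,x'\in X$.

Although this supremum ranges over networks of every size, it can be read off from $g^-$ and $g^+$. Define non-decreasing functions with values in $(0,\infty]$ by
$$f(\alpha)=\sup_{\beta>0}g^+(\alpha,\beta),\qquad h(\beta)=\sup_{\alpha>0}g^+(\alpha,\beta),$$
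and put $\hat g(\alpha,\beta)=\min(f(\alpha),h(\beta))$. Then $g^-\le g^+\le\hat g$.

**Theorem 1.** *Every consistent axiom of value of finite order satisfies*
$$\operatorname{amb}(\mathcal V)=\sup_{\alpha,\beta>0}\big[\hat g(\alpha,\beta)-g^-(\alpha,\beta)\big].\tag{4}$$
*The ambiguity is unchanged if outputs are compared only on networks obeying the directed triangle inequality. The inequality $\le$ in (4) holds without a bound on the order.*

The upper bound follows from (2) and (3). The substance of the theorem is the lower bound, since the right side of (4) uses only what the test networks imply about two-node networks. To prove it we build a network whose small subnetworks behave like forests, but whose small quotients always merge two different one-way links into a two-way link. Such a network is obtained from a graph of large girth and large chromatic number.

### 3.3 Uniqueness of admissible methods

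Theorem 1 yields a criterion for uniqueness. The next theorem also shows that a failure of uniqueness is visible on small networks and produces as many methods as possible.

**Theorem 2.** *For a consistent axiom of value $\mathcal V$ of order $k$, the following are equivalent.*

*(i) There is exactly one $\mathcal V$-admissible method.*

*(ii) $g^-(\alpha,\beta)=\min(f(\alpha),h(\beta))$ for all $\alpha,\beta>0$.*

*(iii) All $\mathcal V$-admissible methods agree on networks with at most $k(k+1)$ nodes.*

*(iv) There are fewer than $2^{\mathfrak c}$ $\mathcal V$-admissible methods.*

*When these hold, the admissible method outputs $B_X^*$, where $B_X(x,x)=0$ and*
$$B_X(x,x')=\min\big(f(A_X(x,x')),\,h(A_X(x',x))\big),\qquad x\ne x'.\tag{5}$$
*Condition (ii) implies (i) and this formula without a bound on the order.*

For (Ã1) we have $g^\pm(\alpha,\beta)=\alpha$, so $f(\alpha)=\alpha$ and $h\equiv\infty$. This recovers Theorem 2 of Carlsson et al. (2014). The prescription $\min(\alpha,\beta)$ gives $f(\alpha)=\alpha$ and $h(\beta)=\beta$, and recovers the uniqueness of unilateral clustering (Carlsson et al., 2018).

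We can now list all methods that admit a uniqueness theorem of this kind. Call a rule *separable* if it equals $\min(f_0(\alpha),h_0(\beta))$ for some non-decreasing $f_0,h_0$ with values in $(0,\infty]$. Let $\mathcal V_k(\mathcal H)$ be the axiom prescribing the outputs of $\mathcal H$ on *all* networks of at most $k$ nodes.

**Corollary 1.** *Let $\mathcal H$ obey (Ã2). Then $\operatorname{amb}(\mathcal V_k(\mathcal H))=\operatorname{amb}(\mathcal V_2(\mathcal H))$ for all $k\ge2$. Some axiom of value of finite order determines $\mathcal H$ if and only if its rule is separable, and in that case $\mathcal V_2(\mathcal H)$ determines it.*

Every finite-valued separable function occurs as a rule, as one sees by using $f_0,h_0$ in (5).

**Remark 1 (Related constructions).** The extremal methods in our proofs are Kan extensions, which Shiebler (2022) used for non-hierarchical clustering. The upper one is a representable method in the spirit of Carlsson & Mémoli (2013) and Mémoli & Pinto (2020). Our lower bounds adapt ideas from homomorphism duality, namely the use of sparse structures of high girth (Nešetřil & Rödl, 1989; Feder & Vardi, 1998) and the principle that cycles obstruct finite dualities (Nešetřil & Tardif, 2000). In our setting nodes may be collapsed, dissimilarities are real, and outputs are closed under arbitrarily long chains, so we give direct proofs.

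### 3.4 Directed single linkage

The first consequence for DSL is an exact description of what can replace (Ã1). No bound on the size of the test networks is needed.

**Theorem 3.** *Let $\mathcal T$ be any family of networks. DSL is the only method that obeys (Ã2) and agrees with DSL on $\mathcal T$ if and only if the following hold for every nonempty open interval $I\subset(0,\infty)$ and every $\beta>0$.*

*(T1) Some $N_X\in\mathcal T$ has nodes $x,x'$ with $A_X^*(x,x')\in I$, $A_X(x,x')\in I$ and $A_X(x',x)\le\beta$.*

*(T2) Some $N_X\in\mathcal T$ has a cut $S$ with $A_X(S,S^c)\in I$ and $A_X(S^c,S)\ge\beta$.*

The second consequence is that the values in (Ã1) need not be postulated. It is enough to ask that some axiom of finite order determine the method, and that in two-node networks a remote node acquire influence only at a large resolution.

**Corollary 2.** *Let $\mathcal H$, with rule $g$, be determined by some axiom of value of finite order.*

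*(a) If $g(\alpha,\beta)\to\infty$ as $\alpha\to\infty$ for every $\beta$, then $\mathcal H$ is DSL followed by a non-decreasing change of scale. If also $g(\alpha,\alpha)=\alpha$ for all $\alpha$, then $\mathcal H$ is DSL.*

*(b) If $\mathcal H$ has symmetric outputs, then it is unilateral clustering followed by a non-decreasing change of scale.*

*(c) If $\mathcal H$ commutes with multiplication by positive constants, then $g(\alpha,\beta)=\min(\lambda\alpha,\mu\beta)$ for some $\lambda,\mu\in(0,\infty]$, not both infinite.*

### 3.5 Stability and invariance properties

Regularity requirements do not remove the non-uniqueness. Call a method *scale invariant* if it commutes with every non-decreasing $\psi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. A *correspondence* is a set $R\subseteq X\times Y$ that projects onto both factors. Its *distortion* is the maximum of $|A_X(x,x')-A_Y(y,y')|$ over $(x,y),(x',y')\in R$. Call a method *stable* if replacing two networks by their outputs never increases the distortion of a correspondence. A stable method is non-expansive for the network distance of Carlsson et al. (2014).

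**Proposition 2.** *Let $\mathcal H$ obey (Ã2) and have a rule that is not separable. For every $k\ge 2$ there are infinitely many $\mathcal V_k(\mathcal H)$-admissible methods that retain whichever of the following properties $\mathcal H$ has: stability, scale invariance, and symmetry of outputs.*

### 3.6 Algorithms

By Theorem 2, any method determined by an axiom of finite order is computed by evaluating (5) entrywise and then running DSL. On $n\ge2$ nodes its output is therefore the $(n-1)$st power of $B_X$ in the $(\min,\max)$ dioid (Carlsson et al., 2014, Proposition 4).

## 4 Applications

Any non-decreasing $g:(0,\infty)^2\to(0,\infty)$ can be prescribed on all two-node networks. The resulting axiom has $g^-=g^+=g$ and is consistent by Proposition 1. The table evaluates (4) for several rules, with $\tau>0$ and $0<\theta<1$.

| Rule $g(\alpha,\beta)$ | $\hat g(\alpha,\beta)$ | Ambiguity | Admissible methods |
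|---|---|---|---|
| $\alpha$ | $\alpha$ | $0$ | $1$ |
| $\min(\alpha,\beta)$ | $\min(\alpha,\beta)$ | $0$ | $1$ |
| $\min(\alpha,\beta+\tau)$ | $\min(\alpha,\beta+\tau)$ | $0$ | $1$ |
| $\min(\max(\alpha,\beta),\alpha+\tau)$ | $\alpha+\tau$ | $\tau$ | $2^{\mathfrak c}$ |
| $\theta\alpha+(1-\theta)\beta$ | $\infty$ | $\infty$ | $2^{\mathfrak c}$ |
| $\max(\alpha,\beta)$ | $\infty$ | $\infty$ | $2^{\mathfrak c}$ |

The third row gives uniquely determined methods that interpolate between unilateral clustering and DSL. The fourth shows that an arbitrarily small uniform perturbation of (Ã1) can destroy uniqueness. By Theorems 1 and 2, no entry changes if we add consistent prescriptions on networks of bounded size.

Reciprocal and nonreciprocal clustering have the rule in the last row. They are symmetric, scale invariant and stable (see (9) below). By Proposition 2, no axiom of value of finite order characterizes either one, even among stable, scale invariant methods that output ordinary dendrograms.

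To illustrate Theorem 3, fix $n\ge2$ and consider the $n$-node networks in which all dissimilarities leaving one node $x$ equal a rational $\alpha$, and all others between distinct nodes equal a rational $\beta$. These networks are quasi-ultrametric. The pairs $(x,x')$ verify (T1) and the cuts $\{x\}$ verify (T2). Thus a method that obeys (Ã2) and fixes this countable family is DSL.

In contrast, for any constant $K$, the family of all networks with $A_X(x,x')\le K A_X(x',x)$ for all $x,x'$ violates both conditions. Agreement with DSL on this whole family does not force DSL.

## 5 Conclusion

We placed the uniqueness theorem for DSL within a classification of all axioms of value of finite order. A consistent axiom of this kind determines a method exactly when it forces a separable rule. Otherwise it leaves $2^{\mathfrak c}$ methods, whose largest disagreement is given by (4). Some restriction on the test family is necessary, since prescribing all outputs determines any method obeying (Ã2). We do not know whether the bound $k(k+1)$ in Theorem 2 can be made linear in $k$.

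## References

Carlsson, G. and Mémoli, F. Characterization, stability and convergence of hierarchical clustering methods. *Journal of Machine Learning Research*, 11, 2010.

Carlsson, G. and Mémoli, F. Classifying clustering schemes. *Foundations of Computational Mathematics*, 13, 2013.

Carlsson, G., Mémoli, F., Ribeiro, A., and Segarra, S. Hierarchical quasi-clustering methods for asymmetric networks. In *ICML*, PMLR 32(2):352–360, 2014.

Carlsson, G., Mémoli, F., Ribeiro, A., and Segarra, S. Hierarchical clustering of asymmetric networks. *Advances in Data Analysis and Classification*, 12, 2018.

Carlsson, G., Mémoli, F., and Segarra, S. Robust hierarchical clustering for directed networks: An axiomatic approach. arXiv:2108.07247, 2021.

Culbertson, J., Guralnik, D. P., and Stiller, P. F. Functorial hierarchical clustering with overlaps. *Discrete Applied Mathematics*, 236, 2018.

Edmonds, J. and Fulkerson, D. R. Bottleneck extrema. *Journal of Combinatorial Theory*, 8, 1970.

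Erdős, P. Graph theory and probability. *Canadian Journal of Mathematics*, 11:34–38, 1959.

Feder, T. and Vardi, M. Y. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM Journal on Computing*, 28, 1998.

Mémoli, F. and Pinto, G. V. F. Motivic clustering schemes for directed graphs. arXiv:2001.00278, 2020.

Nešetřil, J. and Rödl, V. Chromatically optimal rigid graphs. *Journal of Combinatorial Theory, Series B*, 46, 1989.

Nešetřil, J. and Tardif, C. Duality theorems for finite structures (characterising gaps and good characterisations). *Journal of Combinatorial Theory, Series B*, 80, 2000.

Shiebler, D. Kan extensions in data science and machine learning. arXiv:2203.09018, 2022.

## A Supplementary Material

### A.1 Proof of Proposition 1

If an admissible method exists, then $v$ obeys (1) on $\mathcal T$. By (3) and monotonicity, its rule satisfies $g^-\le g\le g^+$. Hence $g^-<\infty$ and $g^+>0$.

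Conversely, assume the stated conditions. For any network $N_X$ and $x\neq x'$ define
$$\ell_X(x,x')=\sup\{v_Y(\phi(x),\phi(x')):N_Y\in\mathcal T,\ \phi:N_X\to N_Y\},$$
$$w_X(x,x')=\inf\{v_Y(y,y'):N_Y\in\mathcal T,\ \phi:N_Y\to N_X,\ \phi(y)=x,\ \phi(y')=x'\},$$
and let both vanish on the diagonal. They have the following properties.

- Both families obey (1), because reducing maps compose.
- The function $\ell_X$ obeys the strong triangle inequality, being a supremum of functions that do.
- For $N_X\in\mathcal T$ we have $\ell_X=v_X=w_X$. The identity map gives $w_X\le v_X\le\ell_X$, and (1) on $\mathcal T$ gives the reverse inequalities.
- On $\Delta(\alpha,\beta)$ we have $\ell(p,q)=g^-(\alpha,\beta)$ and $w(p,q)=g^+(\alpha,\beta)$. Indeed, reducing maps out of $\Delta(\alpha,\beta)$ correspond to the pairs defining $g^-$, and reducing maps onto it correspond to the cuts defining $g^+$.

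The two maps used for (3) now give, for $x\ne x'$,
$$\ell_X(x,x')\le g^-\big(A_X(x,x'),A_X(x',x)\big)<\infty,\qquad w_X(x,x')\ge g^+(\partial\{x\})>0.$$
Consequently, for each $r>0$,
$$u^r_X=\max\big(\ell_X,\ \min(w_X,r)^*\big)\tag{6}$$
is a quasi-ultrametric, and this family obeys (1). On $\mathcal T$ the first term equals $v_X$ and the second is at most $v_X$, so the method is admissible. Its rule is $\max(g^-,\min(g^+,r))$. ∎

### A.2 Extremal methods

Let $\mathcal H$ obey (Ã2), with outputs $u_X$, and let $k\ge2$. Form $\ell_X$ and $w_X$ for the axiom $\mathcal V_k(\mathcal H)$, and write $L^k_X=\ell_X$ and $U^k_X=w_X^*$.

For a partition $P$ of $X$, let $X/P$ be the network on its blocks with dissimilarities $A_X(S,S')$. Every reducing map factors through the quotient by its fibers, and also through its image. By (1), therefore,
$$L^k_X(x,x')=\max_{|P|\le k}u_{X/P}([x],[x']),\qquad w_X(x,x')=\min_{\substack{x,x'\in Z\subseteq X\\|Z|\le k}}u_Z(x,x').\tag{7}$$
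Both functions are finite, and positive off the diagonal. Together with the properties in A.1, this shows that $L^k$ and $U^k$ are $\mathcal V_k(\mathcal H)$-admissible methods. Moreover, (1) gives $L_X^k\le u_X\le w_X$, and hence $L_X^k\le u_X\le U_X^k$.

We say that $\mathcal H$ has a *gap* $(c,d)$ if there are $a,b>0$ and $m>\max(a,b)$ such that its rule satisfies
$$g(a,b)\le c<d\le\min\big(g(a,m),\,g(m,b)\big).\tag{8}$$

### A.3 Proof of Theorem 1

We use two lemmas. The first produces an admissible method with a gap. The second turns a gap into a disagreement between $L^k$ and $U^k$.

**Lemma 1.** *If $\mathcal V$ is consistent and $g^-(a,b)<c<d<\hat g(a,b)$, then some $\mathcal V$-admissible method has the gap $(c,d)$.*

*Proof.* Choose $m>\max(a,b)$ with $g^+(a,m)\ge d$ and $g^+(m,b)\ge d$. Let $\chi_X(x,x')=d$ if some cut separating $x$ from $x'$ has profile at least $(a,m)$ or at least $(m,b)$. Otherwise let $\chi_X(x,x')=0$.

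A cut that separates $x$ from $x'$ also separates $x$ from $x''$ or $x''$ from $x'$. Thus $\chi_X$ obeys the strong triangle inequality. Under a reducing map, the preimage of a cut separating $\phi(x)$ from $\phi(x')$ separates $x$ from $x'$, and its profile is at least as large. Thus $\chi$ obeys (1).

The method $u^d$ in (6) has rule at least $d$ at both $(a,m)$ and $(m,b)$, so $\chi\le u^d$ by (3). In particular $\chi\le v$ on $\mathcal T$, and $\max(u^c,\chi)$ is an admissible method. Its rule is at least $d$ at $(a,m)$ and $(m,b)$. On $\Delta(a,b)$ we have $\chi(p,q)=0$ and $u^c(p,q)\le c$. This proves (8). ∎

**Lemma 2.** *Let $\mathcal H$ obey (Ã2) and (8). Let $k\ge2$, $0<\epsilon\le\min(a,b)$ and $M>m$. There are a network $N_W$, nodes $x,x'\in W$ and a triangle-free graph $\Gamma$ on $W$ with the following properties.*

*(a) Dissimilarities between distinct nodes lie in $[\epsilon,m]$ if the nodes are adjacent in $\Gamma$, and equal $M$ otherwise.*

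*(b) $W$ is partitioned into sets $C\ni x$ and $C'\ni x'$, each connected by edges of dissimilarity $\epsilon$ in both directions.*

*(c) $L^k_W(x,x')\le c$ and $U^k_W(x,x')\ge d$.*

*The inequalities in (c) also hold for a network on $W$ that obeys the directed triangle inequality.*

*Proof.* Fix an integer $\gamma>k^2M/\epsilon$. Erdős (1959) proved that for all $k$ and $\gamma$ there is a finite simple graph $G$ with chromatic number greater than $k$ and no cycle of length at most $\gamma$. Name the ends of each edge $e$ of $G$ as $e^-$ and $e^+$.

To obtain $\Gamma$, subdivide each edge $e$ by a node, also called $e$, and add two nodes $x,x'$. Join $x$ to every vertex of $G$, and $x'$ to every subdividing node, by paths of $\gamma+1$ edges with new and pairwise disjoint interiors. Let $C$ consist of the nodes on the paths from $x$, and $C'$ of the nodes on the paths from $x'$. A cycle of $\Gamma$ either contains a whole added path or subdivides a cycle of $G$. Thus all cycles of $\Gamma$ are longer than $\gamma$, and in particular there are no triangles.

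Give the edges of the added paths dissimilarity $\epsilon$ in both directions, and set
$$A_W(e^-,e)=a,\quad A_W(e,e^-)=m,\qquad A_W(e^+,e)=m,\quad A_W(e,e^+)=b.$$
All remaining pairs of distinct nodes receive $M$. Then (a) and (b) hold. Each edge of $\Gamma$ joining $s\in C$ to $t\in C'$ has $(A_W(s,t),A_W(t,s))$ equal to $(a,m)$ or $(m,b)$.

Let $\bar A(z,z')$ be the least *sum* of dissimilarities along a chain from $z$ to $z'$. The network $(W,\bar A)$ obeys the directed triangle inequality, and the identity map $N_W\to(W,\bar A)$ is reducing. By (1), it suffices to prove the bound on $L^k$ for $N_W$ and the bound on $U^k$ for $(W,\bar A)$.

For the first bound, let $\phi:N_W\to N_Y$ with $|Y|\le k$. Since $G$ is not $k$-colorable, some edge $e$ has $\phi(e^-)=\phi(e^+)=:y$. Then $A_Y(y,\phi(e))\le a$ and $A_Y(\phi(e),y)\le b$, so $u_Y(y,\phi(e))\le g(a,b)\le c$. Likewise, $u_Y$ is at most $g(\epsilon,\epsilon)\le c$ on the image of each edge of an added path, in either direction. Follow the path from $x$ to $e^-$, step to $e$, and follow the path to $x'$. The strong triangle inequality gives $u_Y(\phi(x),\phi(x'))\le c$. Hence $L_W^k(x,x')\le c$.

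For the second bound, let $Z$ be a subnetwork of $(W,\bar A)$ with $|Z|\le k$, and let $z\in Z\cap C$ and $z'\in Z\cap C'$. We claim that $u_Z(z,z')\ge d$.

For every ordered pair of distinct nodes of $Z$ on which $\bar A<M$, choose a minimizing chain without repeated nodes. It uses only edges of $\Gamma$, and fewer than $M/\epsilon$ of them. Let $F$ be the graph on $W$ formed by all edges so used. It has fewer than $\gamma$ edges, so it is a forest.

If $z$ and $z'$ lie in different components of $F$, intersect the component of $z$ with $Z$. This cut of $Z$ has profile $(M,M)$, and (3) gives $u_Z(z,z')\ge g(M,M)\ge d$.

Otherwise, the path in $F$ from $z$ to $z'$ traverses some edge from $s\in C$ to $t\in C'$. Delete this edge, and let $S$ be the intersection of $Z$ with the component of $z$. Then $S$ separates $z$ from $z'$. Every chosen chain from $S$ to $Z\setminus S$ uses the link $(s,t)$, and every chosen chain in the opposite direction uses $(t,s)$. Pairs without a chosen chain have $\bar A=M>m$. Hence $\partial S\ge(A_W(s,t),A_W(t,s))$, and (3) and (8) prove the claim.

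By (7), $w\ge d$ on $C\times C'$ in the network $(W,\bar A)$. Every chain from $x$ to $x'$ has a link in $C\times C'$, so $U^k(x,x')\ge d$. ∎

We now prove the theorem. Let $\mathcal V$ be any consistent axiom, and define $B_X$ by (5), allowing infinite values. Since $f$ and $h$ are non-decreasing, $B_X(S,S^c)=\hat g(\partial S)$ for every cut $S$. An admissible method has $g^-\le g\le\hat g$. Thus (3) gives $u_X\le B_X$, and hence $u_X\le B_X^*$. Using (2) and (3), for $x\ne x'$,
$$\max_S g^-(\partial S)\le u_X(x,x')\le B_X^*(x,x')=\max_S\hat g(\partial S),\tag{$\star$}$$
where $S$ ranges over the cuts separating $x$ from $x'$. The two ends do not depend on the method, and they differ by at most the right side of (4). This proves the upper bound.

For the lower bound, suppose that $\mathcal V$ has order $k$ and that the right side of (4) is positive. Take any $a,b,c,d$ with $g^-(a,b)<c<d<\hat g(a,b)$, and let $\mathcal H$ be given by Lemma 1. Its extremal methods $L^k$ and $U^k$ agree with $\mathcal H$ on $\mathcal T$, so they are $\mathcal V$-admissible. By Lemma 2 they differ by at least $d-c$ on a network obeying the directed triangle inequality. Taking the supremum over $a,b,c,d$ completes the proof. ∎

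### A.4 Proof of Theorem 2

Conditions (iii) and (iv) each require one more construction.

**Lemma 3.** *If $\mathcal H$ obeys (Ã2) and (8), and $k\ge2$, then $L^k$ and $U^k$ differ on a network with at most $k(k+1)$ nodes.*

*Proof.* Call a pair $(N_Z,S)$ a *witness* if

- $|Z|\le k$ and all positive dissimilarities lie in $\{a,b,m\}$;
- $S$ is a cut with $\partial S\ge(a,b)$;
- $u_Z(z,z')\le c$ for some $z\in S$ and $z'\notin S$.

For example, $(\Delta(a,b),\{p\})$ is a witness. A *morphism* $(N_Z,S)\to(N_{Z'},S')$ is a reducing map under which the preimage of $S'$ is $S$. Call a witness *minimal* if it has a morphism to every witness that has a morphism to it. There are finitely many witnesses up to isomorphism, so minimal ones exist. Choose a minimal witness $(N_O,S)$ with the fewest nodes, and fix $z\in S$ and $z'\notin S$ with $u_O(z,z')\le c$.

Every endomorphism of $(N_O,S)$ is a permutation. Indeed, its image, with the cut induced by $S$, is a witness by (1). This image has morphisms to and from $(N_O,S)$, so it is also minimal and cannot have fewer nodes.

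Call an ordered pair of distinct nodes of $O$ an *arc* if its dissimilarity is less than $m$. Form an undirected multigraph with one edge for each arc, so that two opposite arcs make a cycle of length two. We claim that this multigraph contains a cycle.

Suppose it is a forest. If $z$ and $z'$ lie in different components, the component of $z$ is a cut with profile $(m,m)$. Otherwise, the path from $z$ to $z'$ traverses an edge from $S$ to $S^c$. After deleting this edge, the component of $z$ is a cut separating $z$ from $z'$ and crossed by just one arc. If that arc points from $S$ to $S^c$, the profile is at least $(a,m)$. If it points the other way, the profile is at least $(m,b)$. In each case (3) gives $u_O(z,z')\ge d>c$, a contradiction.

Fix an arc $(s,t)$ on a cycle. On $W=O\times\{0,\dots,k\}$ define dissimilarities between distinct nodes by
$$A_W\big((y,i),(y',j)\big)=\begin{cases}\min(a,b)&\text{if }y=y',\\ A_O(y,y')&\text{if }y\ne y',\ (y,y')\ne(s,t),\ i=j,\\ A_O(s,t)&\text{if }(y,y')=(s,t),\ i\ne j,\\ m&\text{otherwise.}\end{cases}$$
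Then $|W|\le k(k+1)$, and the projection $\pi:W\to O$ is reducing. Put $x=(z,0)$ and $x'=(z',0)$.

We first show that $L^k_W(x,x')\le c$. Let $\phi:N_W\to N_Y$ with $|Y|\le k$. There are $i\ne j$ with $\phi(s,i)=\phi(s,j)$. The map $y\mapsto\phi(y,i)$ from $O$ to $Y$ is reducing. This is immediate for pairs other than $(s,t)$, and for that pair
$$A_Y(\phi(s,i),\phi(t,i))=A_Y(\phi(s,j),\phi(t,i))\le A_O(s,t).$$
Hence $u_Y(\phi(z,i),\phi(z',i))\le c$. Between the images of two nodes in one fiber of $\pi$, the function $u_Y$ is at most $g(a,b)\le c$. The strong triangle inequality gives $u_Y(\phi(x),\phi(x'))\le c$, as required.

Suppose now that $U^k_W(x,x')\le c$. A minimizing chain has a link leaving $\pi^{-1}(S)$. By (7), some $Z\subseteq W$ with $|Z|\le k$ contains both ends of this link and has $u_Z\le c$ on it. Since $\pi$ is reducing, the cut $Z\cap\pi^{-1}(S)$ has profile at least $(a,b)$. It therefore makes $Z$ a witness, and $\pi|_Z$ is a morphism to $(N_O,S)$.

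By minimality there is a morphism $\sigma:O\to Z$. The endomorphism $\pi\sigma$ is a permutation, so $(\pi\sigma)^n$ is the identity for some $n\ge1$. Thus $\sigma(\pi\sigma)^{n-1}$ is a reducing map from $O$ to $W$ of the form $y\mapsto(y,i(y))$.

By the definition of $A_W$, every arc $(y,y')\ne(s,t)$ forces $i(y)=i(y')$, whereas the arc $(s,t)$ forces $i(s)\ne i(t)$. This is impossible, because the other arcs of the cycle connect $s$ to $t$. Hence $U^k_W(x,x')>c$. ∎

**Lemma 4.** *If $\mathcal H$ obeys (Ã2) and (8), and $k\ge2$, then there are $2^{\mathfrak c}$ $\mathcal V_k(\mathcal H)$-admissible methods.*

*Proof.* For each real $\lambda>1$, take the network $W_\lambda$ and the nodes $x_\lambda,x'_\lambda$ given by Lemma 2 with $\epsilon=\min(a,b)/\lambda$ and $M=\lambda m$.

If $\mu\ne\lambda$, every reducing map $\phi:W_\mu\to W_\lambda$ has at most two nodes in its image. For $\mu>\lambda$, the value $\min(a,b)/\mu$ is below every positive dissimilarity of $W_\lambda$, so $\phi$ is constant on each of the two sets in Lemma 2(b). For $\mu<\lambda$, all dissimilarities of $W_\mu$ are below $\lambda m$, so by Lemma 2(a) the image is a clique in a triangle-free graph.

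For each set $J\subseteq(1,\infty)$ define
$$u^J_X(x,x')=\max\Big(L^k_X(x,x'),\ \sup\big\{U^k_{W_\lambda}(\phi(x),\phi(x')):\lambda\in J,\ \phi:N_X\to W_\lambda\big\}\Big).$$
As with $\ell$ in A.1, this family obeys (1) and the strong triangle inequality. Since $U^k$ obeys (1), we have $L^k\le u^J\le U^k$. Therefore $u^J$ is a $\mathcal V_k(\mathcal H)$-admissible method.

If $\mu\in J$, the identity map gives $u^J_{W_\mu}(x_\mu,x'_\mu)\ge d$. If $\mu\notin J$, consider any $\phi:W_\mu\to W_\lambda$ with $\lambda\in J$, and let $Z$ be its image. Since $|Z|\le2\le k$, we have $U^k_Z=L^k_Z$, and so
$$U^k_{W_\lambda}(\phi(x_\mu),\phi(x'_\mu))\le L^k_Z(\phi(x_\mu),\phi(x'_\mu))\le L^k_{W_\mu}(x_\mu,x'_\mu)\le c.$$
Thus $u^J_{W_\mu}(x_\mu,x'_\mu)\le c$ in this case. Distinct sets $J$ therefore give distinct methods. ∎

If (ii) holds, the two ends of $(\star)$ coincide, so every admissible method outputs $B_X^*$. This proves (i) without using the order. Clearly (i) implies (iii) and (iv).

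If (ii) fails, Lemma 1 provides a $\mathcal V$-admissible method $\mathcal H$ with a gap. Every $\mathcal V_k(\mathcal H)$-admissible method is $\mathcal V$-admissible. Hence (iii) fails by Lemma 3, and (iv) fails by Lemma 4. ∎

### A.5 Proofs of Corollaries 1 and 2

The test family of $\mathcal V_k(\mathcal H)$ contains every two-node network, so $g^-\ge g\ge g^+$. By Proposition 1, $g^-=g=g^+$. Thus the right side of (4) does not depend on $k$.

Condition (ii) now reads $g=\hat g$, which implies that $g$ is separable. Conversely, if $g=\min(f_0,h_0)$, then $f\le f_0$ and $h\le h_0$, so $g\le\hat g\le g$. Finally, if any axiom of order $k$ determines $\mathcal H$, so does the stronger axiom $\mathcal V_k(\mathcal H)$. Theorem 2 now gives Corollary 1.

For Corollary 2, compute $f$ and $h$ from $\mathcal V_2(\mathcal H)$, so that $g^+=g=\min(f,h)$ and $\mathcal H$ outputs $B_X^*$. Non-decreasing functions commute with finite minima and maxima.

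In case (a), $h\equiv\infty$, so $g(\alpha,\beta)=f(\alpha)$ and the output between distinct nodes is $f(A_X^*)$. The condition $g(\alpha,\alpha)=\alpha$ makes $f$ the identity. In case (b), $g$ is symmetric, so $f=h$ and the output between distinct nodes is $f(\min(A_X,A_X^T)^*)$. In case (c), $g$ is homogeneous of degree one, so $f(\alpha)=f(1)\alpha$ and $h(\beta)=h(1)\beta$. Since $g$ is finite, $f(1)$ and $h(1)$ are not both infinite. ∎

### A.6 Proof of Theorem 3

Let $v_X=A_X^*$ on $\mathcal T$. DSL is admissible, so $g^-(\alpha,\beta)\le\alpha\le g^+(\alpha,\beta)$.

If DSL is the only admissible method, Proposition 1 gives $\max(g^-,\min(g^+,r))=\alpha$ for all $r>0$. Letting $r\to0$ and $r\to\infty$ yields $g^-\equiv\alpha\equiv g^+$. Conversely, these identities give $f(\alpha)=\alpha$ and $h\equiv\infty$, so uniqueness follows from the last sentence of Theorem 2. It remains to match the two identities with (T1) and (T2).

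Applying (T1) to the intervals $(\alpha-\eta,\alpha)$ with $\eta\downarrow0$ gives $g^-(\alpha,\beta)=\alpha$. Conversely, suppose $g^-\equiv\alpha$ and pick $\alpha\in I$. Some test network has a pair with $A_X(x',x)\le\beta$ and
$$\inf I<A_X^*(x,x')\le A_X(x,x')\le\alpha.$$
This is (T1).

For any cut, $A_X^*(S,S^c)=A_X(S,S^c)$, by (2) and $A_X^*\le A_X$. Hence
$$g^+(\alpha,\beta)=\inf\{A_X(S,S^c):N_X\in\mathcal T,\ \partial S\ge(\alpha,\beta)\}.$$
Applying (T2) to the intervals $(\alpha,\alpha+\eta)$ gives $g^+(\alpha,\beta)=\alpha$. Conversely, if $g^+\equiv\alpha$ and $\alpha\in I$, then some cut of a test network has $\alpha\le A_X(S,S^c)<\sup I$ and $A_X(S^c,S)\ge\beta$. This is (T2). ∎

### A.7 Proof of Proposition 2

For $j\ge k$, the methods $L^j$ and $U^j$ are $\mathcal V_k(\mathcal H)$-admissible. Since $g$ is not separable, $g(a,b)<\hat g(a,b)$ for some $a,b$. Thus (8) holds for a large $m$ and suitable $c,d$. By Lemma 2, for every $j$ at least one of $L^j$ and $U^j$ differs from $\mathcal H$. A method that differs from $\mathcal H$ on an $n$-node network can equal $L^j$ or $U^j$ only for $j<n$. So these methods form an infinite set.

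By (7), they inherit symmetry of outputs. They also inherit scale invariance, because a non-decreasing change of scale commutes with quotients, restrictions, and finite minima and maxima.

For stability, let $X+\eta$ denote $N_X$ with $\eta$ added to all off-diagonal dissimilarities. We claim that a method obeying (Ã2) is stable if and only if
$$g(\eta,\eta)\le\eta\quad\text{and}\quad u_{X+\eta}\le u_X+\eta\qquad\text{for all }N_X\text{ and }\eta>0.\tag{9}$$
Necessity follows by applying stability to the correspondence between $\Delta(\eta,\eta)$ and a single node, and to the identity correspondence between $X$ and $X+\eta$.

For sufficiency, let $\eta$ exceed the distortion of a correspondence $R$, and take $(x,y),(x',y')\in R$. If $x=x'$, both dissimilarities between $y$ and $y'$ are at most $\eta$, so $u_Y(y,y')\le g(\eta,\eta)\le\eta$. If $x\ne x'$, choose a map $\phi:X\to Y$ whose graph lies in $R$, with $\phi(x)=y$ and $\phi(x')=y'$. It is reducing on $X+\eta$, so
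$$u_Y(y,y')\le u_{X+\eta}(x,x')\le u_X(x,x')+\eta.$$
Exchanging $X$ and $Y$ and letting $\eta$ decrease to the distortion of $R$ proves the claim.

Finally, $L^j$ and $U^j$ have the same rule as $\mathcal H$, and adding $\eta$ commutes with quotients and restrictions. By (7), they inherit (9) from $\mathcal H$. ∎
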